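\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}

\title{A short proof that compact nonexpansive control problems\\ have a general uniform value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a nonexpansive control system on a compact invariant set, with a continuous running cost that depends only on the state and is averaged over time by a probability measure on $\RR_+$. X.~Li proved that such a problem has a general uniform value: the value functions converge uniformly on the invariant set as the measure becomes nearly invariant under translations, and a single random control is $\varepsilon$-optimal for all measures that are close enough to being invariant. We give a short, self-contained proof, which yields the convergence and the control together. The controller draws a path whose expected cost is constant in time, comes near its starting point within a bounded time, and then follows it. We also show by an example that pure controls do not suffice in this theorem.
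\end{abstract}

\section{Introduction}

Fix a nonempty compact metric space $U$, and write $\mathcal U$ for the set of \textit{(pure) controls}, that is, of measurable maps $\bu:\RR_+\to U$. The state moves in $\RR^d$ according to
\begin{equation}\label{eq:dyn}
\by'(t)=f\big(\by(t),\bu(t)\big),\qquad \by(0)=y_0 .
\end{equation}
Here $f:\RR^d\times U\to\RR^d$ is Borel, and there are constants $L,K$ such that
\begin{equation}\label{eq:hyp}
\|f(y,a)-f(z,a)\|\le L\|y-z\|,\qquad \|f(y,a)\|\le K(1+\|y\|)
\end{equation}
for all $y,z\in\RR^d$ and $a\in U$. The unique solution $\by(\cdot,\bu,y_0)$ of \eqref{eq:dyn} is called a \textit{trajectory from $y_0$}. A bounded Borel running cost $g$ completes the description of the problem $\J=\langle U,f,g\rangle$. In this article $g$ is a function of the state alone.

An \textit{evaluation} is a Borel probability measure $\theta$ on $\RR_+$. The associated cost and value are
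\[
\gamma_\theta(y_0,\bu)=\int_{\RR_+} g\big(\by(t,\bu,y_0)\big)\,d\theta(t),
\qquad
V_\theta(y_0)=\inf_{\bu\in\mathcal U}\gamma_\theta(y_0,\bu).
\]
The uniform law on $[0,T]$ gives the Ces\`aro mean, and an exponential law gives the Abel mean. Two questions arise when $\theta$ is spread more and more evenly over time. Does $V_\theta$ converge? If so, can the controller nearly achieve the limit without knowing $\theta$?

\bigskip

For compact nonexpansive problems, Quincampoix and Renault \cite{QR} answered both questions positively for Ces\`aro means. Li, Quincampoix and Renault \cite{LQR} settled the first question for general evaluations, and Li \cite{Li} settled the second, allowing random controls. Li's proof, like that of Renault and Venel \cite{RV} in discrete time, starts from the convergence of the values and applies a minmax theorem to get good controls on bounded horizons. It then builds one control out of infinitely many of these. That step relies on Kantorovich--Rubinstein duality, a measurable selection theorem and Kuhn's theorem.

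We give a proof of Li's theorem that needs none of these tools and does not assume the convergence result of \cite{LQR}. Let $W(z)$ be the \emph{lower} limit of $V_\theta(z)$, so that only an upper bound has to be found. Averaging the time shifts of nearly optimal trajectories from $z$, and passing to the limit, produces a random path whose expected cost is exactly $W(z)$ \emph{at every date}. By compactness, the controller can come near the starting point of this path within a bounded time. By nonexpansiveness, he can then stay near the path forever. Finally, an evenly spread evaluation hardly notices a bounded delay.

\bigskip

The closest earlier argument is due to Venel and Ziliotto \cite{VZ}, for Ces\`aro means in discrete-time gambling houses; see also their treatment of general evaluations in finite partially observable Markov decision processes \cite{VZ2}. Building on \cite{RV}, they extract an invariant measure from optimal plays and lead the state near its support. We follow that plan. Their measure lives on the state space, and is exploited through a disintegration and an ergodic theorem. Ours lives on paths and is used only through expectations, so that both steps disappear.

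The individual ingredients also have a history. The averaging is that of Krylov and Bogolyubov \cite{KB}; for invariant measures of control systems and their relation to limit values, see \cite{Art,BQR}. The observation that the reachable set is nearly exhausted in bounded time comes from \cite{QR}. So does a finite-horizon version of our tracking lemma, which is proved there by viability and relaxation theorems. We use instead the extremal aiming rule of Krasovskii and Subbotin \cite{KS}, which makes measurability immediate.

\bigskip

Section \ref{sec:prelim} recalls the definitions. Section \ref{sec:main} states the theorem and shows by an example that randomization cannot be avoided, a point left open in \cite{Li}. Section \ref{sec:proof} contains the whole proof of the theorem and does not depend on the example.

\section{Preliminaries}\label{sec:prelim}

The notions in this section are those of \cite{LQR,Li}.

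\begin{definition}
For $s\ge0$, the \textbf{$s$-total variation} of an evaluation $\theta$ is
\[
TV_s(\theta)=\sup\big\{|\theta(Q)-\theta(Q+s)| : Q\subseteq\RR_+\text{ Borel}\big\}.
\]
\end{definition}

We abbreviate $I(\theta)=\sup_{0\le s\le1}TV_s(\theta)$. The uniform law $\theta_{r,T}$ on $[r,r+T]$ satisfies
\begin{equation}\label{eq:unif}
TV_s(\theta_{r,T})\le s/T\qquad\text{for all } r,s\ge0,\ T>0 .
\end{equation}

\begin{definition}
The problem $\J$ is \textbf{compact nonexpansive}, with invariant set $Y$, when:
\begin{itemize}
\item[(A.1)] $Y\subseteq\RR^d$ is nonempty and compact, and trajectories that start in $Y$ remain in $Y$;
\item[(A.2)] $g$ depends only on the state, and its restriction to $Y$ is continuous;
\item[(A.3)] $\sup_{a\in U}\inf_{b\in U}\langle y_1-y_2,\,f(y_1,a)-f(y_2,b)\rangle\le0$ for all $y_1,y_2\in\RR^d$.
\end{itemize}
\end{definition}

\begin{definition}
A \textbf{random control} consists of a standard Borel probability space $(\Omega,\lambda)$ and a Borel map $\bu:Y\times\Omega\times\RR_+\to U$. Its cost is
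\[
\gamma_\theta(y_0,\bu)=\int_\Omega\gamma_\theta\big(y_0,\bu(y_0,\omega,\cdot)\big)\,d\lambda(\omega).
\]
\end{definition}

Being an average of costs of pure controls, this number is at least $V_\theta(y_0)$.

\begin{definition}\label{def:guv}
A function $V:Y\to\RR$ is the \textbf{general limit value} of $\J$ if, given $\varepsilon>0$, one can find $\eta,S>0$ such that $|V_\theta-V|\le\varepsilon$ on $Y$ whenever $\sup_{0\le s\le S}TV_s(\theta)\le\eta$. It is the \textbf{general uniform value} if, in addition, given $\varepsilon>0$, one can find $\eta,S>0$ and a random control $\bu$ such that $\gamma_\theta(\cdot,\bu)\le V+\varepsilon$ on $Y$ whenever $\sup_{0\le s\le S}TV_s(\theta)\le\eta$. Such a control is called \textbf{$\varepsilon$-optimal}.
\end{definition}

The value will be the function introduced in \cite{LQR}:
\begin{equation}\label{eq:Vstar}
V^*(y_0)=\sup_{\theta}\ \inf_{s\ge0}\ \inf_{\bu\in\mathcal U}\int_{\RR_+} g\big(\by(s+t,\bu,y_0)\big)\,d\theta(t),\qquad y_0\in Y,
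\end{equation}
where $\theta$ ranges over all evaluations.

\begin{remark}
In \cite{Li} the definition of the general limit value is printed with $y_0\in\RR^d$, while $V^*$ and random controls are defined on $Y$ only. It has to be read on $Y$, as above. Indeed, take $f(y,a)=-y$, $g(y)=\min\{1,|y|\}$ and $Y=[-1,1]$. The Ces\`aro values tend to $0$ at each point of $\RR$, yet $\sup_{\RR}V_\theta=1$ for every $\theta$.
\end{remark}

\section{Main result}\label{sec:main}

\begin{theorem}[Li \cite{Li}]\label{thm:main}
Let $\J$ satisfy \eqref{eq:hyp} and be compact nonexpansive with invariant set $Y$. For every $\varepsilon>0$ there are $\eta>0$ and a random control $\bu$ such that
\[
V^*(y_0)-\varepsilon\ \le\ V_\theta(y_0)\ \le\ \gamma_\theta(y_0,\bu)\ \le\ V^*(y_0)+\varepsilon
\]
for all $y_0\in Y$ and all evaluations $\theta$ with $I(\theta)\le\eta$. In particular, $V^*$ is the general uniform value of $\J$.
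\end{theorem}

\begin{remark}
Apart from elementary measure theory, the proof uses two classical facts: the Arzel\`a--Ascoli theorem, and the fact that a sequence of probability measures on a compact metric space has a weakly convergent subsequence. As in \cite{Li}, $f$ need not be continuous in the control, and the sets $f(y,U)$ need not be closed or convex.
\end{remark}

\subsection{An example where randomization is necessary}

Li \cite[Remark 3.2]{Li} leaves open whether $\varepsilon$-optimal controls can be taken pure, as they can for Ces\`aro means \cite{QR}. They cannot, so any proof of Theorem \ref{thm:main} has to randomize.

\begin{proposition}\label{prop:pure}
There are a compact nonexpansive problem in $\RR^5$, a state $y_0\in Y$ and $c>0$ such that $V^*(y_0)\le1-c$, while
\[
\sup_{r\ge0}\gamma_{\theta_{r,T}}(y_0,\bu)=1\qquad\text{for all }\bu\in\mathcal U\text{ and }T>0 .
\]
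By \eqref{eq:unif}, no pure control is $\varepsilon$-optimal at $y_0$ when $\varepsilon<c$.
\end{proposition}

\begin{proof}
Let $U=\{(a_1,a_2)\in\CC^2:|a_1|=|a_2|=1\}$ and $a_*=(1,1)$. The Lipschitz vector field
\[
F(a)=\|a-a_*\|\,\big(ia_1,\ i\sqrt2\,a_2\big)
\]
generates a flow $\Phi_t$ on the torus $U$. It is an irrational linear flow slowed down to rest at $a_*$, a construction due to Stepanoff (see \cite{Ox}). Let $m$ be the probability measure on $U$ whose density with respect to Haar measure is proportional to the integrable function $\|a-a_*\|^{-1}$. By Liouville's theorem on $U\setminus\{a_*\}$, the flow preserves $m$.

Put $\chi(q)=\min\{1,\|q\|\}$, and let $\pi$ be the projection of $\RR$ onto $[0,1]$. For a state $(q,w)\in\CC^2\times\RR$ and a control value $a\in U$, define
\begin{gather*}
q'=F(a)+2(a-q),\qquad w'=-\chi(q-a)^2\,\pi(w)-\big(w-\pi(w)\big),\\
g(q,w)=1-\pi(w)\,\chi(q-a_*).
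\end{gather*}
Then \eqref{eq:hyp} and (A.2) hold. Since $\|F(a)+2a\|<8$, the set $Y=\{\|q\|\le4\}\times[0,1]$ is invariant.

We check (A.3) with $b=a$. For two states, put $\psi_k=\chi(q_k-a)$, $v_k=\pi(w_k)$ and $n_k=w_k-v_k$ for $k=1,2$, and write $\Delta$ for the difference between the indices $1$ and $2$. We have $\Delta v\,\Delta n\ge0$ and
\begin{align*}
\Delta v\,\Delta(\psi^2v)&=\big(\Delta(\psi v)\big)^2-v_1v_2(\Delta\psi)^2\ \ge\ -(\Delta\psi)^2,\\
\Delta n\,\Delta(\psi^2v)+(\Delta n)^2&=\psi_1^2\,\Delta v\,\Delta n+v_2(\psi_1+\psi_2)\Delta\psi\,\Delta n+(\Delta n)^2\ \ge\ -(\Delta\psi)^2 .
\end{align*}
So the scalar product in (A.3) is
\[
-2\|\Delta q\|^2-(\Delta v+\Delta n)\big(\Delta(\psi^2v)+\Delta n\big)\le-2\|\Delta q\|^2+2(\Delta\psi)^2\le0 .
\]

From the state $(a,1)$ with $a\in U$, the control $t\mapsto\Phi_t(a)$ produces the trajectory $(\Phi_t(a),1)$. Hence $\int V_\theta(a,1)\,dm(a)\le1-c$ for every $\theta$, where $c=\int\chi(a-a_*)\,dm(a)>0$. By Theorem \ref{thm:main} the same bound holds for $V^*$, so $V^*(y_0)\le1-c$ for some $y_0=(a,1)$.

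Now let $\bu$ be a pure control and $(q,w)$ its trajectory from $y_0$, so that $w(t)=\exp\big(-\int_0^t\chi(q-\bu)^2\big)$. If $w(t)\to0$, the running cost tends to $1$ and we are done. Otherwise the bounded function $q-\bu$ lies in $L^2(\RR_+)$. By Arzel\`a--Ascoli, some shifts $q(r_n+\cdot)$ with $r_n\to\infty$ converge locally uniformly to a path $\bar q$. Then $\bu(r_n+\cdot)\to\bar q$ in $L^2_{\rm loc}$, so $\bar q$ takes values in $U$ and solves $\bar q'=F(\bar q)$.

The path $\bar q$ comes arbitrarily close to $a_*$. If it did not, its speed would be bounded below, and it would cover a whole half-orbit of the irrational linear flow, which is dense. Since $a_*$ is a rest point and the flow is continuous, there are intervals of length $T$ on which $\bar q$ stays as close to $a_*$ as we wish. The same is then true of $q$, and we conclude from $1\ge g(q,w)\ge1-\|q-a_*\|$.
\end{proof}

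\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

After an increasing affine change of $g$, we may assume that $0\le g\le1$ on $Y$. Let $D$ be the diameter of $Y$, and let $M$ bound $\|f\|$ on $Y\times U$.

Let $\X$ be the closure, under locally uniform convergence, of the set of trajectories that start in $Y$. Its elements are called \textit{paths}. They are $M$-Lipschitz maps from $\RR_+$ to $Y$, so $\X$ is a compact metrizable space by Arzel\`a--Ascoli. For $z\in Y$, put
\[
\X_z=\overline{\big\{\by(s+\cdot,\bu,z): s\ge0,\ \bu\in\mathcal U\big\}}\subseteq\X,
\qquad
W(z)=\lim_{\eta\downarrow0}\ \inf_{I(\theta)\le\eta}V_\theta(z).
\]
The infimum is over a nonempty set by \eqref{eq:unif}, and the limit exists by monotonicity.

\subsection{Three preliminary lemmas}

The first lemma bounds the effect of a delay. Similar estimates are used in \cite{LQR,Li}.

\begin{lemma}\label{lem:delay}
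For every evaluation $\theta$, every Borel function $\varphi:\RR_+\to[0,1]$ and every $s\ge0$,
\[
\Big|\int\varphi(s+t)\,d\theta(t)-\int\varphi(t)\,d\theta(t)\Big|\le2\lceil s\rceil\,I(\theta).
\]
\end{lemma}

\begin{proof}
By iteration it is enough to treat $s\le1$. Since $\varphi=\int_0^11_{\{\varphi>r\}}\,dr$, it is enough to treat $\varphi=1_B$. Let $Q=\{t\ge0:s+t\in B\}$, so that $Q+s=B\setminus[0,s)$. Then $|\theta(Q)-\theta(B)|\le TV_s(\theta)+\theta([0,s))$, and $\theta([0,s))=\theta(\RR_+)-\theta(\RR_++s)\le TV_s(\theta)$.
\end{proof}

The second lemma provides the random path.

\begin{lemma}\label{lem:stat}
For every $z\in Y$ there is a Borel probability measure $\mu_z$ on $\X_z$ such that
\begin{equation}\label{eq:stat}
\int_{\X_z}g\big(x(t)\big)\,d\mu_z(x)=W(z)\qquad\text{for all }t\ge0 .
\end{equation}
Moreover, $W(z)=V^*(z)$.
\end{lemma}

\begin{proof}
Choose evaluations $\theta_n$ and trajectories $x_n$ from $z$ with $I(\theta_n)\to0$ and $\int g(x_n(s))\,d\theta_n(s)\to W(z)$. Consider the image of $\theta_n$ under the continuous map $s\mapsto x_n(s+\cdot)\in\X_z$. Along a subsequence, these images converge weakly to a probability measure $\mu_z$. For each $t$ the function $x\mapsto g(x(t))$ is continuous, so along that subsequence
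\[
\int g\big(x(t)\big)\,d\mu_z(x)=\lim_n\int g\big(x_n(s+t)\big)\,d\theta_n(s)=W(z),
\]
the last equality by Lemma \ref{lem:delay}.

For a given $\theta$, the function $x\mapsto\int g(x(t))\,d\theta(t)$ is continuous by dominated convergence. The double infimum in \eqref{eq:Vstar} is therefore its minimum over $\X_z$. This is at most its $\mu_z$-mean, which equals $W(z)$ by \eqref{eq:stat}. Thus $V^*(z)\le W(z)$. Conversely, taking $\theta=\theta_{0,T}$ in \eqref{eq:Vstar} and using \eqref{eq:unif} gives
\[
V^*(z)\ge\inf_{s\ge0}V_{\theta_{s,T}}(z)\ge\inf_{I(\theta)\le1/T}V_\theta(z),
\]
and the right-hand side tends to $W(z)$ as $T\to\infty$.
\end{proof}

The third lemma says that every path can be tracked. It is the only place where (A.3) is used.

\begin{lemma}\label{lem:track}
For every $\delta>0$ there is a Borel map $\bv:Y\times\X\times\RR_+\to U$ such that $y(t)=\by\big(t,\bv(y_0,x,\cdot),y_0\big)$ is a Borel function of $(y_0,x,t)$ and satisfies
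\[
\|y(t)-x(t)\|\le\|y_0-x(0)\|+\delta\qquad\text{for all }y_0\in Y,\ x\in\X,\ t\ge0 .
\]
\end{lemma}

\begin{proof}
Let $H(z,p)=\inf_{a\in U}\langle p,f(z,a)\rangle$. By \eqref{eq:hyp}, $H$ is continuous on $Y\times\RR^d$. Condition (A.3) reads
\begin{equation}\label{eq:H}
H(y_2,\,y_2-y_1)\le H(y_1,\,y_2-y_1).
\end{equation}
The set $\{f(\cdot,a):a\in U\}$ lies in the separable metric space $C(Y,\RR^d)$, so it has a dense sequence $\big(f(\cdot,b_j)\big)_{j\ge1}$. Then $H(z,p)=\inf_j\langle p,f(z,b_j)\rangle$ for $z\in Y$.

If $x$ is a trajectory in $Y$ with control $\bu$, and if $\|p\|\le D$ and $t,h\ge0$, then \eqref{eq:hyp} gives
\begin{equation}\label{eq:step}
\Big|\big\langle p,x(t+h)-x(t)\big\rangle-\int_t^{t+h}\big\langle p,f(x(t),\bu(r))\big\rangle\,dr\Big|\le DLMh^2 .
\end{equation}
Consequently
\begin{equation}\label{eq:lead}
\big\langle p,x(t+h)-x(t)\big\rangle\ge hH(x(t),p)-DLMh^2,
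\end{equation}
and by continuity \eqref{eq:lead} holds for every $x\in\X$.

Let $C=2+4DLM+4M^2$. For $k\ge0$ put $h_k=\alpha/(k+1)$, with $\alpha>0$ so small that $C\sum_kh_k^2\le\delta^2$. Set $t_0=0$ and $t_{k+1}=t_k+h_k$, so that $t_k\to\infty$. Given $(y_0,x)$, we define the control and its trajectory $y$ step by step. Put $p_k=y(t_k)-x(t_k)$, and on $[t_k,t_{k+1})$ play the first $b_j$ for which
\[
\big\langle p_k,f(y(t_k),b_j)\big\rangle\le H(y(t_k),p_k)+h_k .
\]
The index $j$ is a Borel function of $(y(t_k),x(t_k))$, and the flow of each constant control $b_j$ is continuous. By induction on $k$, both the control and the state are Borel in $(y_0,x,t)$.

Let $0\le h\le h_k$. Applying \eqref{eq:step} to $y$, and then \eqref{eq:H}, we get
\[
\big\langle p_k,y(t_k+h)-y(t_k)\big\rangle\le hH(x(t_k),p_k)+(1+DLM)h_k^2 .
\]
Subtract \eqref{eq:lead}, taken at $t=t_k$ and $p=p_k$. The increment $e$ of $y-x$ between $t_k$ and $t_k+h$ thus satisfies $\langle p_k,e\rangle\le(1+2DLM)h_k^2$. Also $\|e\|\le2Mh_k$, so
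\[
\|y(t_k+h)-x(t_k+h)\|^2=\|p_k+e\|^2\le\|p_k\|^2+Ch_k^2 .
\]
Summing over the steps gives $\|y(t)-x(t)\|^2\le\|p_0\|^2+\delta^2$ for all $t\ge0$.
\end{proof}

\subsection{Main part of the proof}

Part A gives the lower bound, Part B defines the random control, and Part C estimates its cost.

Fix $\varepsilon>0$. Choose $\delta>0$ such that $|g(y)-g(z)|\le\varepsilon$ whenever $y,z\in Y$ and $\|y-z\|\le4\delta$, and take $\bv$ from Lemma \ref{lem:track}. Partition $Y$ into nonempty Borel sets $Y_1,\dots,Y_N$ of diameter at most $\delta$, and pick $z_i\in Y_i$.

\bigskip

\noindent\textbf{Part A.} Let $y_0\in Y_i$. By Lemma \ref{lem:track}, any trajectory from one of the points $y_0,z_i$ can be tracked from the other within distance $2\delta$. Hence
\begin{equation}\label{eq:equi}
|V_\theta(y_0)-V_\theta(z_i)|\le\varepsilon\ \text{ for all }\theta,\qquad\text{and so}\qquad|W(y_0)-W(z_i)|\le\varepsilon .
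\end{equation}
By the definition of $W$, there is $\eta_0>0$ such that $V_\theta(z_i)\ge W(z_i)-\varepsilon$ for $i=1,\dots,N$ whenever $I(\theta)\le\eta_0$. Therefore
\begin{equation}\label{eq:lower}
V_\theta(y_0)\ge W(y_0)-3\varepsilon\qquad\text{if }y_0\in Y\text{ and }I(\theta)\le\eta_0 .
\end{equation}

\bigskip

\noindent\textbf{Part B.} For each $i$, the points reachable from $z_i$ are dense in the compact set $\{x(0):x\in\X_{z_i}\}$. So there are finitely many trajectories $\xi_{ij}$ from $z_i$ and times $\tau_{ij}$ such that every point of this set is within $\delta$ of some $\xi_{ij}(\tau_{ij})$. Let $T\ge1$ be an integer that bounds all the $\tau_{ij}$.

Given $y_0\in Y_i$ and $x\in\X_{z_i}$, take the first $j$ with $\|\xi_{ij}(\tau_{ij})-x(0)\|\le\delta$, and write $\tau=\tau_{ij}$. The controller acts in two stages.
\begin{itemize}
\item For $t<\tau$ he plays $\bv(y_0,\xi_{ij},t)$. The state $y_1$ reached at time $\tau$ is within $2\delta$ of $\xi_{ij}(\tau)$, hence within $3\delta$ of $x(0)$.
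\item For $t\ge\tau$ he plays $\bv(y_1,x,t-\tau)$.
\end{itemize}
By Lemma \ref{lem:track}, this control and its trajectory $y$ are Borel in $(y_0,x,t)$, and
\begin{equation}\label{eq:close}
\|y(\tau+t)-x(t)\|\le4\delta\qquad\text{for all }t\ge0 .
\end{equation}
Equip the compact metrizable space $\Omega=\prod_{i=1}^N\X_{z_i}$ with $\lambda=\bigotimes_{i=1}^N\mu_{z_i}$. For $y_0\in Y_i$ and $\omega\in\Omega$, let $\bu(y_0,\omega,\cdot)$ be the control just described, with $x=\omega_i$. Then $\bu$ is a random control, and it does not depend on any evaluation.

\bigskip

\noindent\textbf{Part C.} Let $\theta$ be an evaluation and $y_0\in Y_i$. For each $x\in\X_{z_i}$, Lemma \ref{lem:delay} and \eqref{eq:close} give
\[
\int g\big(y(t)\big)\,d\theta(t)\le\int g\big(y(\tau+t)\big)\,d\theta(t)+2TI(\theta)\le\int g\big(x(t)\big)\,d\theta(t)+\varepsilon+2TI(\theta).
\]
Integrate with respect to $\mu_{z_i}$. By Fubini's theorem, \eqref{eq:stat} and \eqref{eq:equi},
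\begin{equation}\label{eq:upper}
\gamma_\theta(y_0,\bu)\le W(z_i)+\varepsilon+2TI(\theta)\le W(y_0)+2\varepsilon+2TI(\theta).
\end{equation}
Put $\eta=\min\{\eta_0,\ \varepsilon/(2T)\}$, and recall from Lemma \ref{lem:stat} that $W=V^*$. If $I(\theta)\le\eta$, then \eqref{eq:lower} and \eqref{eq:upper} yield
\[
V^*(y_0)-3\varepsilon\le V_\theta(y_0)\le\gamma_\theta(y_0,\bu)\le V^*(y_0)+3\varepsilon\qquad\text{for all }y_0\in Y .
\]
Replacing $\varepsilon$ by $\varepsilon/3$ gives Theorem \ref{thm:main}. \qed

\end{document}
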